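# A short proof of posterior consistency for bounded densities under a monotonicity constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs of the three consistency theorems of Khazaei, Rousseau and Balabdaoui. Their general criterion for weak consistency in probability, based on truncated Kullback-Leibler neighbourhoods, is proved without its second moment condition. Their two theorems on bounded nonincreasing densities concern Dirichlet process mixtures, and finite mixtures whose size and weights obey prior lower bounds, both with a positive base density. We derive them from one pointwise inequality, without estimating any divergence. Almost sure $L_1$ consistency follows on $[0,1]$. It follows on $\mathbb R^+$ if the true density has a logarithmic moment, the base density has a polynomial lower bound at infinity, and the exponents in the bound on the weights are bounded.

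**Keywords:** Nonparametric Bayesian inference, consistency, Kullback-Leibler, monotone density, mixture of uniforms.

## 1 Introduction

This note concerns the consistency of Bayesian procedures for a nonincreasing density on $\mathbb R^+$. By Williamson [15], these densities are exactly the mixtures

$$f_P(x)=\int_0^\infty \theta^{-1}\,\mathbb I_{(0,\theta]}(x)\,dP(\theta),$$

so a prior on $P$ induces a prior $\Pi$ on densities. Let $H$ be a distribution with density $h$. Khazaei, Rousseau and Balabdaoui [6] study two priors of the form $P=\sum_j w_j\delta_{\theta_j}$, with atoms $\theta_j$ drawn i.i.d. from $H$ independently of the weights.

- **Dirichlet process priors** $\mathrm{DP}(H,\alpha)$. By Sethuraman [12], $w_j=v_j\prod_{i<j}(1-v_i)$, where the $v_j$ are i.i.d. $\mathrm{Beta}(1,\alpha)$.
- **Finite mixtures.** The number $K$ of atoms has distribution $Q$, and given $K$ the weights have density $\pi_{w,K}$ on the simplex. For $K\ge2$ and positive constants $C,c,a_j$,
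$$Q(K)\ge e^{-CK\log K},\qquad \pi_{w,K}(w)\ge K^{-K}c^K w_1^{a_1}\cdots w_K^{a_K}. \tag{1.1}$$

Let $X^n=(X_1,\dots,X_n)$ be an i.i.d. sample from $f_0$. The posterior is weakly consistent if the posterior mass of each weak neighbourhood of $f_0$ tends to one. It is strongly consistent if this holds for $L_1$, or equivalently Hellinger, neighbourhoods.

The theorem of Schwartz [11] requires prior mass near $f_0$ in the divergence $\mathrm{KL}(f_0,f)=\int f_0\log(f_0/f)$. Wu and Ghosal [16] verify this for priors of full weak support, when $f_0$ is continuous, decreasing and $\int f_0|\log f_0|<\infty$. For finite mixtures it can fail. In [6] it is replaced by a condition on truncated densities (their Theorem 2.1), which is then checked on $[0,1]$ and on $\mathbb R^+$ (their Theorems 2.2 and 2.3). The check involves an $L_1$ approximation on successive level sets of $f_0$, a perturbation of its atoms and weights, a passage from $L_1$ error to two moments of the log-likelihood ratio, and a small ball estimate for Dirichlet distributions.

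Salomond [10] follows the same route to obtain rates, assuming stretched exponential tails on $\mathbb R^+$, and Jongbloed et al. [5] rely on his bound for the marginal likelihood. Martin [7] changes to a data-dependent prior and retains Salomond's approximation lemma. Wang and Ghosal [14] work on $(0,1)$ with an extra uniform component that keeps the densities away from zero.

We replace all four steps of the check by Lemma 2.2. A step function of mass at most $1+2\epsilon$ lies above $f_0$ at every observation. Moving its atoms slightly to the right loses only a factor $1+\epsilon$. Thus $f_P\ge(1-6\epsilon)f_0$ at every observation whenever the weights and atoms lie in an explicit box, and the prior mass of a box is bounded by a product. This argument does not use Theorem 2.1. It gives almost sure convergence, where the proofs in [6] give convergence in probability, and it needs a weaker tail condition.

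Several ingredients come from earlier work. Geometric partitions for monotone densities go back to Groeneboom [4] and Birgé [2], and also appear in [6]. Martin [7] bounds a likelihood by moving atoms to the right, and conditions on the sample lying in an interval. Reiß and Schmidt-Hieber [9] use one-sided prior mass in support boundary estimation. Lemma 2.1 is Schwartz's testing argument, and the equivalence of weak and strong consistency under monotonicity is due to Walker et al. [13]. For Theorem 2.1, our contribution is only to observe that the classical first moment bound on the marginal likelihood suffices; see Barron [1] and Ghosal and van der Vaart [3, Chapter 6].

Section 2 contains the three theorems, numbered as in [6]. Theorem 2.2 is proved in Appendix A. Appendix B, which the proofs do not use, shows that on $\mathbb R^+$ the exponents in (1.1) cannot be arbitrary.

## 2 Asymptotic behaviour of the posterior distribution

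Write $F$ and $F_0$ for the distribution functions of $f$ and $f_0$, and $\mathbb P_f$ and $\mathbb P_0$ for the corresponding laws of the observations. The posterior is

$$\Pi(B\mid X^n)=\frac1{D_n}\int_B\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)}\,d\Pi(f),\qquad D_n=\int\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)}\,d\Pi(f).$$

It is defined arbitrarily when $D_n=0$.

### 2.1 The role of the Kullback-Leibler condition

A finite mixture vanishes beyond its largest atom, so its divergence from an everywhere positive $f_0$ is infinite. However, the Kullback-Leibler condition serves only to bound $D_n$ from below. For $\eta>0$, put $V_\eta=\{f:\|F-F_0\|_\infty>\eta\}$.

**Lemma 2.1.** *For every prior on densities on $\mathbb R$, every $n$ and every $\eta>0$,*

$$\mathbb E_0\Big[\Pi(V_\eta\mid X^n)\,\mathbb I\{D_n\ge e^{-n\eta^2/4}\}\Big]\le 4e^{-n\eta^2/4}.$$

**Proof.** Let $\mathbb F_n$ be the empirical distribution function and $G=\{\|\mathbb F_n-F_0\|_\infty\le\eta/2\}$. The Dvoretzky-Kiefer-Wolfowitz inequality [8] states that $\mathbb P_f(\|\mathbb F_n-F\|_\infty>t)\le2e^{-2nt^2}$ for $t>0$. Hence $\mathbb P_0(G^c)\le2e^{-n\eta^2/2}$, and $\mathbb P_f(G)\le2e^{-n\eta^2/2}$ for $f\in V_\eta$. By Fubini's theorem, the expectation is at most

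$$\mathbb P_0(G^c)+e^{n\eta^2/4}\int_{V_\eta}\mathbb P_f(G)\,d\Pi(f)\le4e^{-n\eta^2/4}.\qquad\square$$

In each theorem it suffices to show that $\Pi(V_\eta\mid X^n)\to0$ for all $\eta>0$. Indeed, $\|F_k-F_0\|_\infty\to0$ implies weak convergence, so the complement of a weak neighbourhood of $f_0$ lies in some $V_\eta$. If $f_0$ and the $f_k$ are nonincreasing on $\mathbb R^+$, we also have

$$\frac{F_k(x+s)-F_k(x)}{s}\le f_k(x)\le\frac{F_k(x)-F_k(x-s)}{s},\qquad 0<s<x.$$

Letting $k\to\infty$ and then $s\to0$ gives $f_k\to f_0$ at the continuity points of $f_0$, hence in $L_1$ by Scheffé's lemma. Among nonincreasing densities, the complement of an $L_1$ neighbourhood of $f_0$ therefore also lies in some $V_\eta$.

### 2.2 Consistency when the Kullback-Leibler property fails

Let $I_n=[\theta_{1n},\theta_{2n}]$, where $F_0(\theta_{2n})^n\to1$ and $(1-F_0(\theta_{1n}))^n\to1$. Let $f_n$ and $f_{0,n}$ be the normalized restrictions of $f$ and $f_0$ to $I_n$, and set

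$$S_n(\epsilon)=\Big\{f:\ \mathrm{KL}(f_{0,n},f_n)\le\epsilon,\ \int_{I_n}f\ge1-\epsilon\Big\}.$$

**Theorem 2.1.** *Let $\Pi$ be a prior on densities on $\mathbb R$. Suppose that, for some $c>0$ and all $\epsilon>0$,*

$$\liminf_n e^{cn\epsilon}\,\Pi(S_n(\epsilon))>0.$$

*Then $\Pi(U\mid X^n)\to1$ in probability for every weak neighbourhood $U$ of $f_0$.*

The sets in [6] carry the further constraint $\int f_{0,n}\log^2(f_0/f)\le M$, so the hypothesis there implies ours.

**Proof of Theorem 2.1.** Fix $\eta>0$, and take $0<\epsilon<1/2$ with $c\epsilon<\eta^2/8$. For large $n$ we have $\Pi(S_n(\epsilon))\ge e^{-n\eta^2/8}$. The event $A_n=\{X_1,\dots,X_n\in I_n\}$ has probability tending to one, and given $A_n$ the sample is i.i.d. from $f_{0,n}$. On $A_n$, define

$$Z=\int\prod_{i=1}^n\frac{f(X_i)}{f_{0,n}(X_i)}\,d\Pi\big(f\mid S_n(\epsilon)\big).$$

Then $D_n\ge e^{-n\eta^2/8}Z$, because $f_0\le f_{0,n}$ on $I_n$. For $f\in S_n(\epsilon)$ we have $\mathrm{KL}(f_{0,n},f)\le\epsilon-\log(1-\epsilon)\le3\epsilon$. Fubini's theorem and Jensen's inequality therefore give

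$$\mathbb E_0[Z\mid A_n]\le1,\qquad \mathbb E_0[-\log Z\mid A_n]\le3n\epsilon.$$

By Markov's inequality for the positive variable $Z-\log Z$,

$$\mathbb P_0\big(D_n<e^{-n\eta^2/4}\mid A_n\big)\le\mathbb P_0\big(Z-\log Z>n\eta^2/8\mid A_n\big)\le\frac{8(1+3n\epsilon)}{n\eta^2}.$$

Lemma 2.1 now yields $\limsup_n\mathbb E_0\Pi(V_\eta\mid X^n)\le24\epsilon/\eta^2$. Let $\epsilon\to0$. $\square$

### 2.3 Application to nonincreasing densities

From now on, $f_0$ is nonincreasing with $f_0(0)<\infty$, and $\Pi$ is one of the two priors of Section 1.

#### 2.3.1 One-sided construction

Fix $0<\epsilon<1/6$, and put $r=1+\epsilon$ and $\tau=\epsilon/f_0(0)$.

**Lemma 2.2.** *Let $0<t_1<\dots<t_K$ with $t_1\le\tau$, and let $A=(0,t_1]\cup\bigcup_{j\ge2}(t_j/r,t_j]$. There is a set $E$ of weights and atoms such that*

$$\Pi(E)\ge\rho_K\prod_{j=1}^K H\big((t_j,rt_j]\big),$$

*and throughout $E$,*

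$$f_P\ge(1-6\epsilon)f_0\ \text{ on }A,\qquad t_Kf_P(t_K)\ge\frac{\epsilon}{2K}. \tag{2.1}$$

*Here $\rho_K>0$ depends only on $K$, $\epsilon$ and the prior. For the Dirichlet process, and for finite mixtures whose exponents $a_j$ are bounded uniformly in $j$ and $K$, we have $\rho_K\ge e^{-C_1K^2}$ with $C_1$ independent of $K$.*

**Proof.** Let $g$ equal $f_0(0)$ on $(0,t_1]$, $f_0(t_j/r)$ on $(t_{j-1},t_j]$ for $j\ge2$, and zero beyond $t_K$. By monotonicity, $g\ge f_0$ on $A$, and $g(x)\le f_0(x/r)$ for $x>t_1$. As $g$ is a nonincreasing step function, we can write

$$g=\sum_{j=1}^K\frac{p_j}{t_j}\,\mathbb I_{(0,t_j]},\qquad p_j\ge0,\qquad \sum_jp_j=\int g\le\tau f_0(0)+r=1+2\epsilon.$$

Let $E$ be the box

$$t_j<\theta_j\le rt_j,\qquad \frac\epsilon K\le w_j-(1-5\epsilon)p_j\le\frac{2\epsilon}K,\qquad j=1,\dots,K.$$

For finite mixtures, require also that there be exactly $K+1$ atoms. On $E$ we have $f_P\ge(1-5\epsilon)g/r\ge(1-6\epsilon)g$ and $t_Kf_P(t_K)\ge w_K/r$. This proves (2.1).

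The constraints on the atoms contribute the factor $\prod_jH((t_j,rt_j])$. The box of weights has volume $(\epsilon/K)^K$. On it, the remainders $R_j=1-w_1-\dots-w_j$ satisfy

$$R_j\ge1-(1-5\epsilon)(1+2\epsilon)-2\epsilon\ge\epsilon,\qquad j\le K.$$

Under the Dirichlet process, the density of $w_j$ given the earlier weights is $\alpha R_j^{\alpha-1}R_{j-1}^{-\alpha}\ge\alpha\epsilon^\alpha$, where $R_0=1$. We may thus take

$$\rho_K=(\alpha\epsilon^\alpha)^K(\epsilon/K)^K.$$

For finite mixtures, all $K+1$ weights are at least $\epsilon/K$. By (1.1) we may take

$$\rho_K=Q(K+1)\Big(\frac{c}{K+1}\Big)^{K+1}\Big(\frac\epsilon K\Big)^{K+a_1+\dots+a_{K+1}}.$$

In the first case, and in the second when the exponents are bounded, $-\log\rho_K=O(K\log(K+1))=O(K^2)$. $\square$

#### 2.3.2 Densities on $[0,1]$

**Theorem 2.2.** *Let $f_0$ be a nonincreasing density on $[0,1]$ with $f_0(0)<\infty$, and let $h$ be a positive density on $[0,1]$. Under the Dirichlet process prior, or a finite mixture prior satisfying (1.1), the posterior is almost surely strongly consistent at $f_0$.*

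The density $h$ may tend to zero arbitrarily fast at either endpoint. The proof, in Appendix A, allows this by absorbing the largest observation into the prior.

#### 2.3.3 Densities on $\mathbb R^+$

**Theorem 2.3.** *Let $f_0$ be a nonincreasing density on $\mathbb R^+$ with $f_0(0)<\infty$ and*

$$\int_1^\infty f_0(x)\log x\,dx<\infty. \tag{2.2}$$

*Let $h$ be positive on $(0,\infty)$, with $h(\theta)\ge\theta^{-a}$ for some $a>0$ and all large $\theta$. Under the Dirichlet process prior, or a finite mixture prior satisfying (1.1) with uniformly bounded exponents, the posterior is almost surely strongly consistent at $f_0$.*

With $f_0^-(u)=\inf\{x:f_0(x)\le u\}$, the tail condition (2.8) of [6] is

$$(1-F_0)(f_0^-(u))\,(\log u)^2\to0\qquad(u\to0).$$

The limit is misprinted there as $u\to\infty$. This condition implies (2.2). Indeed, $tf_0(t)\le1$ gives $f_0^-(1/t)\le t$, so $\mathbb P_0(\log X_1>s)=o(s^{-2})$, which is integrable at infinity.

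In [6] the exponents are simply called constants. For this theorem we read that as uniform boundedness. Appendix B shows that the statement in [6] would be false if they were unrestricted.

**Proof of Theorem 2.3.** For $x>0$, let $\ell(x)$ be the least integer $j\ge1$ with $x\le\tau r^{j-1}$. Put

$$J=\{1,\ell(X_1),\dots,\ell(X_n)\},\qquad K=|J|,\qquad s_n=\sum_{j\in J}j.$$

The elements of $J$ are distinct positive integers, so $K^2\le2s_n$.

The mass $H((\tau r^{j-1},\tau r^j])$ is positive for every $j$, and at least $\epsilon\tau r^{j-1}(\tau r^j)^{-a}$ for large $j$. It is therefore at least $e^{-C_2j}$ for all $j\ge1$, for some constant $C_2$.

Apply Lemma 2.2 to the points $\tau r^{j-1}$, $j\in J$. The set $A$ contains all the observations, so integrating over $E$ gives, sample by sample,

$$D_n\ge(1-6\epsilon)^n\,\Pi(E)\ge(1-6\epsilon)^n\,e^{-(2C_1+C_2)s_n}.$$

For every integer $L\ge1$,

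$$s_n\le L^2+\sum_{i=1}^n\ell(X_i)\,\mathbb I\{\ell(X_i)>L\}.$$

By (2.2), $\mathbb E_0\ell(X_1)<\infty$. The strong law of large numbers, followed by $L\to\infty$, shows that $s_n/n\to0$ almost surely. Since $\epsilon$ is arbitrary,

$$\liminf_n n^{-1}\log D_n\ge0\quad\text{a.s.} \tag{2.3}$$

Thus, almost surely, the indicator in Lemma 2.1 equals one for all large $n$. The bound in that lemma is summable, so $\Pi(V_\eta\mid X^n)\to0$ almost surely. $\square$

## A Proof of Theorem 2.2

Fix $\eta>0$, and choose $0<\epsilon<1/6$ with $1-6\epsilon>e^{-\eta^2/4}$. For $0<y<1$, let $d\Pi_y=f_P(y)\,d\Pi/m(y)$ be the posterior after the single observation $y$. The prior mean of $P$ is $H$, so

$$0<m(y)=\int_y^1\theta^{-1}\,dH(\theta)\le H((y,1])/y. \tag{A.1}$$

For $\tau<y<1$, apply Lemma 2.2 to $t_j=yr^{j-K}$, where $K$ is the least integer for which $t_1\le\tau$. Then $A=(0,y]$, $t_1>\tau/r$, and $K$ is bounded uniformly in $y$. By continuity and compactness,

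$$\kappa=\min_{\tau/r\le t\le1/r}H((t,rt])>0.$$

We have $H((t_j,rt_j])\ge\kappa$ for $j<K$. Also $H((y,ry])\ge\kappa H((y,1])$: this follows from the definition of $\kappa$ if $y\le1/r$, and from $H((y,ry])=H((y,1])$ otherwise. Hence $\Pi(E)\ge\rho_K\kappa^KH((y,1])$. The last factor cancels against (A.1), and (2.1) gives

$$\Pi_y(E)\ge\frac{\epsilon\,\Pi(E)}{2Ky\,m(y)}\ge\frac{\epsilon\rho_K\kappa^K}{2K}\ge b, \tag{A.2}$$

with $b>0$ independent of $y$.

For each $i$, updating the prior $\Pi_{X_i}$ with the other $n-1$ observations produces $\Pi(\cdot\mid X^n)$. Let $D_{n,i}$ be the denominator of this update, and set

$$W_n=\Pi(V_\eta\mid X^n)\sum_{i=1}^n\mathbb I\{D_{n,i}\ge e^{-(n-1)\eta^2/4}\}.$$

Applying Lemma 2.1 to the $i$th term conditionally on $X_i$ gives $\mathbb E_0W_n\le4ne^{-(n-1)\eta^2/4}$. This is summable, so $W_n\to0$ almost surely.

Since $F_0(\tau)\le\epsilon<1$, almost surely the largest observation eventually exceeds $\tau$. If $i$ is its index, (2.1) and (A.2) give $D_{n,i}\ge b(1-6\epsilon)^{n-1}$. For large $n$ the $i$th indicator is therefore one, and $\Pi(V_\eta\mid X^n)\le W_n\to0$. $\square$

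**Remark (sorted atoms).** Theorem 2.2 of [6] specifies i.i.d. atoms, but the introduction there also describes weights attached to sorted atoms. For symmetric $\pi_{w,K}$ the two priors coincide. In general, Lemma 2.2 and Theorem 2.3 hold unchanged for sorted atoms: given the unsorted atoms, sorting only permutes the weights, and our lower bound on their density is symmetric.

Only (A.1) is affected, and Theorem 2.2 remains valid under either of two further conditions.

- If $Q$ has finite mean, the upper bound in (A.1) holds after multiplication by that mean.
- Suppose $H((1-t,1])\ge c't$ for small $t$, a bound used in the proof in [6]. Borel-Cantelli gives $\max_iX_i\le1-n^{-3}$ eventually. Using $m(y)\le1/y$, we obtain (A.2) at $y=\max_iX_i$ with $bc'n^{-3}$ in place of $b$, which suffices.

## B Unrestricted exponents

We show that Theorem 2.3 can fail, even in probability, if the $a_j$ are arbitrary. Take $f_0(x)=e^{-x}$, $Q(K)=2^{-K}$ and $H$ as in that theorem. Given $K$, let $w'$ be uniform on the simplex. Set $w=w'$ with probability $\gamma_K\in(0,1/2]$, and $w=\frac12(1,0,\dots,0)+\frac12w'$ otherwise.

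Since $w_{K-1}w_K\le1/4$, condition (1.1) holds with $c=1$ for any increasing exponents satisfying $4^{-a_{K-1}}\le\gamma_K$. Also $w\ge w'/2$ coordinatewise. Applying (2.3) to the prior with uniform weights therefore gives $D_n\ge e^{-n}$ eventually, almost surely.

Let $L_{n,k}$ be the supremum of $\prod_{i\le n}f(X_i)/f_0(X_i)$ over mixtures with at most $k$ atoms. For fixed $k$, we claim that $n^{-1}\log L_{n,k}\to-\infty$ almost surely. From any sequence $g_n$ of such mixtures, extract a subsequence along which each atom converges in $[0,\infty]$. Along it, $g_n\to0$ uniformly on $(T,T+1]$ for some integer $T$. This interval contains a positive limiting fraction of the sample, and $xg_n(x)\le1$ everywhere. Thus $n^{-1}\sum_i\log(X_ig_n(X_i))\to-\infty$, while $n^{-1}\sum_i\log(X_if_0(X_i))$ has a finite limit. The claim follows.

Choose increasing $n_k$ with $\mathbb P_0(L_{n_k,k}>e^{-2n_k})\le1/k$, and put $\gamma_K=e^{-3n_K}$. Consider the contribution of $\{w_1<1/2\}$ to $D_{n_k}$. The part with $K\le k$ is at most $L_{n_k,k}$, and the part with $K>k$ has expectation at most $e^{-3n_k}$. Hence $\Pi(w_1\ge1/2\mid X^{n_k})\to1$ in probability.

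Finally, densities with $w_1\ge1/2$ cannot approach $f_0$ in $L_1$. They satisfy $F(\theta_1)\ge1/2$ and $F(\theta_1/2)\le3/4$, so along a convergent sequence $\theta_1$ would stay in a compact subset of $(0,\infty)$. Each has a jump of at least $1/(2\theta_1)$ at $\theta_1$, whereas monotone densities converging to the continuous $f_0$ converge locally uniformly on $(0,\infty)$. The posterior is therefore inconsistent.
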